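\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\pp{\mathbf{p}}
\newcommand\EX{\mathrm{E}}

\title{Peres-Style Recursive Algorithms\\ with Arbitrarily Small Redundancy Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A Peres-style recursion extracts unbiased bits from independent rolls of a
coin or die of unknown bias. It cuts its input into blocks of a fixed length
$b$, outputs some bits for each block, and calls itself on auxiliary strings,
each of which receives at most one letter per block. Peres's original
algorithm falls short of the entropy of $n$ fair tosses by about $n^{0.694}$
bits. We show that, for every $\varepsilon>0$, a fixed Peres-style recursion
falls short by only $O(n^\varepsilon)$ bits, uniformly in the bias, and runs in
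linear time. The best exponent attainable with block length $b$ is
$\Theta(\log\log b/\log b)$ as $b\to\infty$. The construction replaces
binarization trees by acyclic graphs. Trees do not suffice: for trees that
produce their output bits at the bottom nodes, the infimum of the exponent over
all block lengths is exactly $1/3$.
\end{abstract}

\section{Introduction}
Two tosses of a coin of unknown bias may yield a fair bit. Von Neumann's
rule~\cite{vN} outputs 0 on 01, outputs 1 on 10, and outputs the empty string
$\lambda$ otherwise. More generally, let $X^n$ consist of $n$ independent rolls
of a die with faces $A=\{0,\dots,m-1\}$ and unknown distribution $\pp$. A
function $\Psi$ from rolls to bit strings is \emph{extracting} if, for every
$\pp$, its output is uniform given its length. The expected output length is
then at most the entropy $nH(\pp)$. The shortfall
\[
R(n,\pp)=nH(\pp)-\EX|\Psi(X^n)|
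\]
is the \emph{redundancy}, and $\Psi$ is \emph{asymptotically optimal} if
$R(n,\pp)=o(n)$ for every $\pp$.

Applied to successive pairs, von Neumann's rule $\Psi_1$ has linear redundancy.
Peres~\cite{peres} made it asymptotically optimal by recycling the string
$u(x)$ of parities of the pairs and the string $v(x)$ of values of the equal
pairs:
\[
\Psi(x)=\Psi_1(x)*\Psi(u(x))*\Psi(v(x)),
\]
where $*$ denotes concatenation. Pae~\cite{pae18} studied \emph{Peres-style}
recursions
\begin{equation}\label{eq:style}
\Psi(x)=\Psi_1(x)*\Psi(u_1(x))*\dots*\Psi(u_l(x)),
\end{equation}
in which $\Psi_1,u_1,\dots,u_l$ are fixed tables applied to blocks of $b$
letters. He derived both the extracting property and the asymptotic optimality
of Peres's algorithm from a \emph{binarization tree}, and obtained many further
recursions from other trees.

That analysis does not say how fast the entropy is approached. For Peres's own
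algorithm, Lim, Liao and Yao~\cite{lly} proved that the redundancy on a fair
coin is $n^{\theta+o(1)}$, where $\theta=\lg\frac{1+\sqrt5}2\approx0.694$.
Garivier~\cite{garivier} recently proved the bound $O(n^{0.773}\log n)$ for all
biases, and even for exchangeable inputs, and extended it to dice by
binarization. We know of no earlier Peres-style recursion with a proved
exponent below $\theta$. Elias's algorithm~\cite{elias} has logarithmic
redundancy (see~\cite{sw}) and a quasi-linear implementation~\cite{rm}.
However, it ranks the whole input using long integers and is not a recursion on
fixed tables.

We determine how much of this gap the form~\eqref{eq:style} can close. The
following hold for every fixed $m\ge2$. As in all the examples
of~\cite{pae18}, each $u_i$ returns at most one letter per block.
\begin{itemize}
\item For every sufficiently large $b$, some Peres-style recursion of block
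length $b$ runs in worst-case linear time and has redundancy
$O(n^{8\lg\lg b/\lg b})$, uniformly in $\pp$ (Theorem~\ref{thm:main}). Thus
$o(n)$ can be replaced by $O(n^\varepsilon)$ for any $\varepsilon>0$.
\item This exponent is optimal up to a constant factor. Every Peres-style
recursion of block length $b$ has redundancy at least $(n/2)^\gamma H(\pp)$,
for a positive $\gamma\ge(\lg\lg b-3)/\lg b$ (Theorem~\ref{thm:lower}).
\item For binarization trees in which $\Psi_1$ is read at the bottom nodes, as
in the examples of~\cite{pae18}, the exponent can approach $1/3$
(Theorem~\ref{thm:tree-upper}). It is never smaller than $1/3$ on a source of
positive entropy (Theorem~\ref{thm:tree-lower}).
\end{itemize}
Our constructions need very large blocks. They establish what fixed recursions
can achieve and are not proposed for practical use.

The idea is as follows. The number of ones in a block of a fair coin has about
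$\sqrt b$ likely values. A tree needs about $\sqrt b$ nodes to separate them,
and every node causes a recursive call. An acyclic graph can instead read this
number one binary digit at a time, sharing nodes among many values. The
difficulty is that the graph must reproduce the binomial coefficients exactly.
We approximate them from below with few nodes and send the remainder along
edges that are almost never used.

\section{Binarization Graph and Peres Algorithm}
We first recall the facts we need about extracting functions. We then extend
the structure lemma and the entropy lemma of~\cite{pae16,pae18} from trees to
graphs, and derive a bound on the redundancy. Entropies are in bits, and
distributions may have zero entries. For a coin we write
$\pp=\langle p,q\rangle$ and $H(q)=H(\pp)$. We let $K$ be the number of ones
in $b$ tosses, and put $\beta_k=\Pr(K=k)$.

\subsection{Extracting Functions}
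The \emph{type} of a string is its vector of letter counts. The set of all
strings of one type is an \emph{equiprobable set}. A multiset of bit strings is
\emph{extracting} if it is a multiset union of full sets $\{0,1\}^N$. Unions
and concatenations of extracting multisets are again extracting.

\begin{lemma}[\cite{pae15}]\label{lem:multiset}
A function on $A^n$ is extracting if and only if it maps every equiprobable set
to an extracting multiset.
\end{lemma}

Let $h_n(\pp)$ be the entropy of the type of $X^n$. By
Lemma~\ref{lem:multiset}, an extracting function outputs at most $\lg|S|$ bits
on an equiprobable set $S$. The mean of $\lg|S|$ is the entropy of $X^n$ given
its type. So every extracting $f$ satisfies
\begin{equation}\label{eq:type-loss}
nH(\pp)-\EX|f(X^n)|\ge h_n(\pp)\ge0 .
\end{equation}

\begin{definition}\label{def:style}
A \emph{recursion of block length} $b\ge2$ consists of an extracting function
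$\Psi_1\colon A^b\to\{0,1\}^*$ and functions
$u_1,\dots,u_l\colon A^b\to A\cup\{\lambda\}$. These act on longer strings
block by block, ignoring an incomplete last block. Put $\Psi(x)=\lambda$ for
$|x|<b$, and define $\Psi(x)$ by~\eqref{eq:style} otherwise. The recursion is
\emph{Peres-style} if $\Psi$ is extracting at every input length and
asymptotically optimal.
\end{definition}

Let $P_i=\Pr(u_i(X^b)\ne\lambda)$, and let $\pi_i$ be the distribution of
$u_i(X^b)$ given this event. Indices with $P_i=0$ are omitted from all sums.
Put $M=\lfloor n/b\rfloor$. The length $N_i$ of $u_i(X^n)$ is binomial with
parameters $M$ and $P_i$. Given $N_i$, its letters are independent with
distribution $\pi_i$. Taking expected lengths in~\eqref{eq:style} therefore
gives
\[
R(n,\pp)=(n-bM)H(\pp)+M\delta(\pp)+\sum_i\EX R(N_i,\pi_i),
\]
where
\[
\delta(\pp)=bH(\pp)-\EX|\Psi_1(X^b)|-\sum_iP_iH(\pi_i).
\]
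For a Peres-style recursion, all terms other than $M\delta(\pp)$ are $o(n)$, so
$\delta=0$. Whenever $\delta=0$, we have
\begin{equation}\label{eq:rec}
R(n,\pp)=(n-bM)H(\pp)+\sum_i\EX R(N_i,\pi_i).
\end{equation}

\subsection{Binarization Graph}
Consider a finite acyclic directed multigraph with a root and a sink. A
\emph{path} means a path from the root to the sink, and we assume that every
node and edge lies on a path. Each edge carries a monomial
\[
\mu(e)=2^{\varphi(e)}z_1^{k_1}\cdots z_{m-1}^{k_{m-1}}
\]
with integer exponents, where $k_i\ge0$ and $\varphi(e)$ may be negative. For a
path $\omega$, put $\mu(\omega)=\prod_{e\in\omega}\mu(e)$ and
$\varphi(\omega)=\sum_{e\in\omega}\varphi(e)$. For a coin we write $z$ for
$z_1$.

\begin{definition}\label{def:graph}
Such a graph is a \emph{binarization graph} of block length $b\ge2$ if all
out-degrees are at most $m$, every path has $\varphi(\omega)\ge0$, and
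\begin{equation}\label{eq:graph}
\sum_\omega\mu(\omega)=(1+z_1+\dots+z_{m-1})^b .
\end{equation}
It is a \emph{tree} if every node other than the root and the sink has exactly
one incoming edge.
\end{definition}

Comparing coefficients in~\eqref{eq:graph}, we can match the blocks $x\in A^b$
bijectively with the pairs $(\omega,y)$, $y\in\{0,1\}^{\varphi(\omega)}$, so
that the exponent of $z_i$ in $\mu(\omega)$ is the number of $i$'s in $x$. Fix
such a matching. Number the nodes other than the sink $1,\dots,l$, and number
the edges leaving each node from 0. Define $\Psi_1(x)=y$. Let $u_v(x)$ be the
number of the edge by which $\omega$ leaves $v$, or $\lambda$ if $\omega$
avoids $v$. The blocks with path $\omega$ have a common type, and $\Psi_1$ maps
them bijectively to $\{0,1\}^{\varphi(\omega)}$. So $\Psi_1$ is extracting, and
the graph defines a recursion. Here $P_v$ is the probability that the path of a
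random block visits $v$.

\begin{lemma}[Structure Lemma]\label{lem:structure}
Let $C$ be the set of all sequences of $M$ blocks whose paths use each edge $e$
exactly $n_e$ times in total, and suppose $C\neq\emptyset$. Then $C$ lies in
one equiprobable set, and $x\mapsto(\Psi_1(x),u_1(x),\dots,u_l(x))$ is a
bijection
\[
C\longrightarrow\{0,1\}^F\times S_1\times\dots\times S_l .
\]
Here $F=\sum_en_e\varphi(e)$, and $S_v$ is the equiprobable set whose letter
counts are the numbers $n_e$ on the edges leaving $v$.
\end{lemma}

The proof is in Appendix~A.

\begin{lemma}[Entropy Lemma]\label{lem:entropy}
The recursion of a binarization graph has $\delta=0$, and hence
satisfies~\eqref{eq:rec}.
\end{lemma}
\begin{proof}
Since $\delta$ is continuous, we may assume that all $p_i$ are positive. Set
$z_i=p_i/p_0$. Let $Z_v$ be the sum of the monomials of all routes from $v$ to
the sink, so that $Z_{\rm sink}=1$ and $Z_{\rm root}=p_0^{-b}$. A path $\omega$
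has probability
\[
p_0^b\,\mu(\omega)=\prod_{e=(v,v')\in\omega}\mu(e)Z_{v'}/Z_v .
\]
The factors belonging to the edges leaving $v$ sum to 1. Thus the path is a
Markov walk that leaves $v$ according to $\pi_v$, and its entropy is
$\sum_vP_vH(\pi_v)$. Given $\omega$, the block is uniform on
$2^{\varphi(\omega)}$ values. Hence
$bH(\pp)=\sum_vP_vH(\pi_v)+\EX|\Psi_1(X^b)|$.
\end{proof}

\subsection{Peres Algorithm Revisited}
Peres's algorithm corresponds to the identity $(1+z)^2=(1+z^2)+2z$. The root
$u$ has an edge $1$ to the node $v$ and an edge $2z$ to the sink. The node $v$
has edges $1$ and $z^2$ to the sink.

More generally, take a binarization tree in the sense of~\cite{pae18} in which
$\Psi_1$ is read at bottom nodes, each having $2^j$ leaves of one type for some
$j$. Replace these nodes, and the remaining leaves, by edges to a common sink.
The result is a tree in the sense of Definition~\ref{def:graph}, with the same
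recursion.

For a graph that is not a tree, write
\[
(1+z)^3=\bigl((1+z^3)+zW\bigr)+2zW,\qquad W=1+z,
\]
and use one node $w$ for both occurrences of $W$. This merges two auxiliary
functions of the 3-bit algorithm of~\cite{pae18}:
\begin{center}
\begin{tabular}{c|cccccccc}
\hline
$x$&000&111&100&110&001&010&011&101\\
\hline
$\Psi_1(x)$&$\lambda$&$\lambda$&$\lambda$&$\lambda$&0&1&0&1\\
$u(x)$&0&0&0&0&1&1&1&1\\
$v(x)$&0&0&1&1&$\lambda$&$\lambda$&$\lambda$&$\lambda$\\
$v_1(x)$&0&1&$\lambda$&$\lambda$&$\lambda$&$\lambda$&$\lambda$&$\lambda$\\
$w(x)$&$\lambda$&$\lambda$&0&1&0&0&1&1\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:extracting}
The function $\Psi$ defined by a binarization graph is extracting at every
input length.
\end{theorem}
\begin{proof}
We use induction on the length $n$; the case $n<b$ is trivial. Partition an
equiprobable set according to the ignored suffix and the edge counts $(n_e)$.
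By the structure lemma, each part is a whole set $C$ followed by a fixed
suffix, and its multiset image is
$\{0,1\}^F*\Psi(S_1)*\dots*\Psi(S_l)$. This is extracting by induction, and
Lemma~\ref{lem:multiset} applies.
\end{proof}

\begin{theorem}\label{thm:criterion}
Let $0<\gamma<1$. Suppose that a binarization graph for a coin satisfies
\begin{equation}\label{eq:criterion}
\sum_vP_v^\gamma\le b^\gamma/2\qquad\text{for every bias.}
\end{equation}
Then its recursion is Peres-style, and $R(n,\pp)\le2bn^\gamma$ for all $n$ and
$\pp$. For each $m>2$, the graph extends to a binarization graph for $m$ faces,
of the same block length, with $R(n,\pp)=O(n^\gamma)$ uniformly in $\pp$. A
tree extends to a tree.
\end{theorem}
\begin{proof}
We have $R(0,\pp)=0$. For $n\ge1$, induction, \eqref{eq:rec} and Jensen's
inequality give
\[
R(n,\pp)\le b+2b\sum_v(nP_v/b)^\gamma\le b+bn^\gamma\le2bn^\gamma .
\]

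For $m>2$, add a new root with two edges carrying 1. One leads to the old root.
The other leads to a binary tree with one path for each block that contains a
letter other than 0 and 1. The last edge of this path enters the sink and
carries the monomial of that block, with coefficient 1; the other edges carry
1. On binary inputs the new nodes produce empty or constant strings, on which
an extracting function outputs nothing. So the new $\Psi$ agrees with the old
one on binary inputs. On arbitrary inputs all auxiliary strings are binary.
Hence~\eqref{eq:rec} gives $R(n,\pp)\le b\lg m+2bl\,n^\gamma$, where $l$ refers
to the extended graph.
\end{proof}

The last step is the reduction of dice to coins from~\cite{zb-dice,pae16},
carried out inside the recursion.

\section{Peres-Style Algorithms with Small Redundancy}
It remains to find graphs for a coin that satisfy~\eqref{eq:criterion}. We
allow large out-degrees at first. A \emph{bundle} is a set of parallel edges
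with the same power of $z$ and distinct exponents $\varphi(e)$. If $c>0$ has a
finite binary expansion, the \emph{bundle for $cz^k$} has one edge for each
nonzero binary digit of $c$. Write $P(e)$ and $P(B)$ for the probabilities that
the path uses the edge $e$ and the bundle $B$.

\begin{lemma}\label{lem:split}
Suppose that a graph satisfies Definition~\ref{def:graph} for a coin, except
that its out-degrees are only bounded by $2^d$, for an integer $d\ge1$. Suppose
that its edges are partitioned into bundles. Replace each node other than the
sink by a binary tree with at most $d$ levels of nodes, whose inner edges carry
1 and whose outgoing edges are the old edges. The result is a binarization
graph, and for $0<\gamma\le1$,
\[
\sum_vP_v^\gamma\le\frac{2d}\gamma\sum_BP(B)^\gamma .
\]
\end{lemma}
\begin{proof}
The paths and their monomials are preserved. Within one replacing tree, nodes
on the same level have disjoint sets of old edges below them. Since $x^\gamma$
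is subadditive, $\sum_vP_v^\gamma\le d\sum_eP(e)^\gamma$, with the sum over the
old edges. In a bundle $B$, the probabilities are proportional to
$2^{\varphi(e)}$. In decreasing order they are therefore at most
$P(B),P(B)/2,P(B)/4,\dots$. Finally, $\sum_{i\ge0}2^{-i\gamma}\le2/\gamma$.
\end{proof}

\subsection{A Tree Based on Elias Function}
Pae~\cite{pae18} used the Elias functions on three and four bits as base
functions. With long blocks and a balanced tree, this choice already improves
on the exponent $\theta$.

\begin{theorem}\label{thm:tree-upper}
For every $m\ge2$ and every sufficiently large $b$, some tree of block length
$b$ defines a Peres-style recursion with
$R(n,\pp)=O(n^{1/3+\lg\lg b/\lg b})$, uniformly in $\pp$.
\end{theorem}
\begin{proof}
Put $\gamma=1/3+\lg\lg b/\lg b$. Join the root to the sink by the bundles for
$\binom bkz^k$, $0\le k\le b$. Lemma~\ref{lem:split}, with $d=O(\lg b)$, turns
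this graph into a tree.

Group the integers $k$ by the value $i=\lfloor|k-bq|/\sqrt b\rfloor$. A group
has at most $2\sqrt b+2$ members, and it has probability at most $2e^{-2i^2}$
by Hoeffding's inequality. By concavity,
\[
\sum_k\beta_k^\gamma\le\sum_{i\ge0}(2\sqrt b+2)^{1-\gamma}(2e^{-2i^2})^\gamma
=O(b^{(1-\gamma)/2}).
\]
Thus $\sum_vP_v^\gamma=O(b^{(1-\gamma)/2}\lg b)=O(b^\gamma/\sqrt{\lg b})$, with
an absolute constant, and Theorem~\ref{thm:criterion} applies.
\end{proof}

\subsection{A Graph That Reads Binary Digits}
Let $b$ be large, and put
\[
t=\lceil\lg b\rceil,\qquad D=t^2,\qquad\kappa(y)=\min(y,b-y).
\]
We cover most of $[0,b]$ by consecutive intervals called \emph{windows}. Start
with $a=t^4$. While $a\le b-t^4$, let $L=2^r$ be the largest power of two not
exceeding $\sqrt{\kappa(a)}/4$, take $[a,a+L)$ as a window, and replace $a$ by
$a+L$. At most $2t^4$ integers of $[0,b]$ lie in no window. Every window
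satisfies $1\le r\le t-1$ and
\begin{equation}\label{eq:window}
t^4/2\le\kappa(a)/2\le\kappa(y)\le2\kappa(a)\qquad(a\le y\le a+L).
\end{equation}

The next lemma says that few windows matter for any given bias.

\begin{lemma}\label{lem:few}
For $0<\gamma\le1$ and every bias, the sum over all windows satisfies
$\sum_I\Pr(K\in I)^\gamma=O(\gamma^{-1/2})$, with an absolute constant.
\end{lemma}
\begin{proof}
Let $\tau(y)=\sqrt y-\sqrt{b-y}$. We have
$\tau'(y)\ge1/(2\sqrt{\kappa(y)})$ and $L>\sqrt{\kappa(a)}/8$.
By~\eqref{eq:window}, $\tau$ increases by at least $1/(16\sqrt2)>1/23$ across
each window.

The Chernoff bound gives $\Pr(K\ge y)\le\exp(-b\,\mathrm{KL}(y/b\,\|\,q))$ for
$y\ge bq$, and the same bound on $\Pr(K\le y)$ for $y\le bq$. Here
$\mathrm{KL}$ is the relative entropy in nats. It dominates the squared
Hellinger distance, so
\[
b\,\mathrm{KL}(y/b\,\|\,q)\ge(\sqrt y-\sqrt{bq})^2+(\sqrt{b-y}-\sqrt{bp})^2
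\ge\tfrac12\bigl(\tau(y)-\tau(bq)\bigr)^2 .
\]
Thus a window separated from $bq$ by $i$ whole windows has probability at most
$e^{-i^2/1058}$. The sum is at most
$1+2\sum_{i\ge0}e^{-\gamma i^2/1058}=O(\gamma^{-1/2})$.
\end{proof}

Within a window, the binomial coefficients are very close to a geometric
sequence times a polynomial with positive coefficients in the Bernstein basis.

\begin{lemma}\label{lem:approx}
For each window $[a,a+L)$ there are reals $\rho>0$ and
$c_0,\dots,c_D\ge1/2$ such that
\[
f(j)=\binom ba\rho^jL^{-D}\sum_{i=0}^Dc_i\,j^i(L-j)^{D-i}
\]
satisfies, for all integers $0\le j<L$,
\[
\left|f(j)-\binom b{a+j}\right|\le2^{1-D}\binom b{a+j},
\qquad\text{and also}\qquad\binom ba\rho^j\ge\frac12\binom b{a+j}.
\]
\end{lemma}
\begin{proof}
Write $\kappa=\kappa(a)$. On the complex disc $|\zeta|\le\kappa/2$, define
\[
\psi(\zeta)=\ln\frac{\Gamma(a+1)\Gamma(b-a+1)}
{\Gamma(a+1+\zeta)\Gamma(b-a+1-\zeta)}-\zeta\ln\rho ,
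\]
where the branch has $\psi(0)=0$ and $\rho>0$ is chosen so that $\psi'(0)=0$.
Then $\binom b{a+j}=\binom ba\rho^je^{\psi(j)}$. The formula
$(\ln\Gamma)''(w)=\sum_{i\ge0}(w+i)^{-2}$ gives
\[
|\psi''(\zeta)|\le2\sum_{i\ge1}(\kappa/2+i)^{-2}\le4/\kappa .
\]
For $|\zeta|\le2L\le\sqrt\kappa/2$ it follows that $|\psi(\zeta)|\le1/2$, and
so $|e^{\psi(\zeta)}-1|<1$. By Cauchy's estimate,
\[
e^{\psi(Lx)}=1+\sum_{k\ge2}\alpha_kx^k,\qquad|\alpha_k|\le2^{-k},
\]
with real $\alpha_k$. For $0\le x\le1$ this function lies in $[1/2,3/2]$, which
gives the second claim. Truncating the series at degree $D$ causes a relative
error of at most $2^{1-D}$.

Multiply each term $x^k$ of the truncated series by $(x+(1-x))^{D-k}$ and
expand. The result is $\sum_ic_ix^i(1-x)^{D-i}$, where
\[
c_i=\binom Di+\sum_{k=2}^i\alpha_k\binom{D-k}{i-k}\ge\frac12\binom Di ,
\]
because $\binom{D-k}{i-k}\le\binom Di$. Now take $x=j/L$.
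\end{proof}

Positive Bernstein coefficients are also the tool behind the simulation of new
coins from old~\cite{np}. We use the fact, familiar from de Casteljau's
subdivision, that they remain positive when the interval is halved.

\begin{theorem}\label{thm:main}
For every $m\ge2$ and every sufficiently large $b$, there is a Peres-style
recursion of block length $b$ such that
\[
R(n,\pp)\le C\,n^{8\lg\lg b/\lg b}\qquad\text{for all $n$ and $\pp$},
\]
and $\Psi$ is computable in worst-case time $O(n)$. The constants depend only
on $m$ and $b$. For a coin one can take $C=2b$.
\end{theorem}
\begin{proof}
Put $\gamma=8\lg\lg b/\lg b$, so that $1/t\le\gamma<1$. We construct a graph
for a coin and verify~\eqref{eq:criterion}.

\medskip\noindent\emph{Step 1: real coefficients.}
Fix a window $[a,a+L)$, $L=2^r$. For $0\le\nu\le r$ and $0\le i\le D$, let
\[
Z_{\nu,i}=\sum_{0\le j<2^\nu}j^i(2^\nu-j)^{D-i}(\rho z)^j .
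\]
With $0^0=1$, we have $Z_{0,0}=1$ and $Z_{0,i}=0$ for $i>0$. Let $\nu\ge1$,
$0\le j<2^{\nu-1}$ and $\bar\jmath=2^{\nu-1}-j$. The terms of $Z_{\nu,i}$ with
indices $j$ and $2^{\nu-1}+j$ have polynomial factors
$j^i(j+2\bar\jmath)^{D-i}$ and $(2j+\bar\jmath)^i\bar\jmath^{\,D-i}$,
respectively. Expanding them gives
\begin{equation}\label{eq:subdivide}
Z_{\nu,i}=\sum_{i'=i}^D\binom{D-i}{i'-i}2^{D-i'}Z_{\nu-1,i'}
+\sum_{i'=0}^i\binom i{i'}2^{i'}(\rho z)^{2^{\nu-1}}Z_{\nu-1,i'} .
\end{equation}

Give the window its own nodes $(\nu,i)$ for $1\le\nu\le r$ and $0\le i\le D$,
and let $(0,0)$ be the common sink. For each nonzero term
of~\eqref{eq:subdivide}, draw an edge from $(\nu,i)$ to $(\nu-1,i')$ carrying
the factor in front of $Z_{\nu-1,i'}$. Join the common root to each $(r,i)$ by
an edge carrying
\[
(1-2^{1-D})\binom baL^{-D}c_i\,z^a .
\]
Each path through the window has $r+1\le t$ edges, and the monomials of these
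paths sum to $(1-2^{1-D})\sum_jf(j)z^{a+j}$. By Lemma~\ref{lem:approx}, for $k$
in the window, the coefficient of $z^k$ lies between $(1-2^{2-D})\binom bk$ and
$\binom bk$.

Apart from powers of $\rho z$, the factors in~\eqref{eq:subdivide} are positive
integers. So a single path of degree $k=a+j$ has coefficient at least
\begin{equation}\label{eq:single}
\tfrac14\binom ba\rho^jL^{-D}\ge2^{-tD-3}\binom bk .
\end{equation}

\noindent\emph{Step 2: rounding.}
Truncate the coefficient $c$ of each edge to $D$ binary places, counted from
and including its leading one. Replace the edge by the corresponding bundle.
The truncated value lies between $(1-2^{1-D})c$ and $c$, and each edge of the
bundle has coefficient greater than $2^{-D}c$.

The coefficient of every path is now a power of two. By~\eqref{eq:single},
\eqref{eq:window} and $\binom bk\ge2^{\kappa(k)}$, it is at least
\[
2^{-2tD-3}\binom bk\ge2^{t^4/2-2t^3-3}\ge1 .
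\]
Hence $\varphi(\omega)\ge0$ for every path. In particular, the total
coefficient $g_k$ of $z^k$ is an integer. For $k$ in a window,
\begin{equation}\label{eq:remainder}
0\le\binom bk-g_k\le(2^{2-D}+t\,2^{1-D})\binom bk\le4t\,2^{-D}\binom bk .
\end{equation}
For all other $k$, we have $g_k=0$.

\medskip\noindent\emph{Step 3: exactness.}
For each $k$ with $g_k<\binom bk$, join the root directly to the sink by the
bundle for $\bigl(\binom bk-g_k\bigr)z^k$. Now~\eqref{eq:graph} holds exactly.
The out-degrees are at most $bD(D+2)+(b+1)^2\le b^3$. Apply
Lemma~\ref{lem:split} with $d=3t$ to obtain a binarization graph.

\medskip\noindent\emph{Step 4: redundancy.}
There are three contributions to $\sum_BP(B)^\gamma$.
\begin{itemize}
\item A window $I$ has at most $(D+1)(1+r(D+2))=O(t^5)$ bundles from Step~2,
each of probability at most $\Pr(K\in I)$. By Lemma~\ref{lem:few}, all windows
together contribute $O(t^{11/2})$.
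\item The direct bundles with $k$ in no window contribute at most $2t^4$.
\item By~\eqref{eq:remainder}, each other direct bundle has
$P(B)^\gamma\le4t\,2^{-D\gamma}\le4t\,2^{-t}\le4t/b$. Together they contribute
$O(t)$.
\end{itemize}
Lemma~\ref{lem:split} now gives $\sum_vP_v^\gamma=O(t^{15/2})$, uniformly in
the bias. Since $b^\gamma=(\lg b)^8$, condition~\eqref{eq:criterion} holds for
large $b$. Theorem~\ref{thm:criterion} gives the redundancy bound for every
$m$.

\medskip\noindent\emph{Step 5: running time.}
The path of a binary block visits at most $3t^2+1\le b/2$ nodes other than the
sink, including the extra root for $m>2$. So the auxiliary strings of a binary
string have at most half its length in total. A binary input of length $n$
therefore leads to calls on strings of total length at most $2n$. For a die,
the first call produces $l$ binary strings of length at most $n/b$, so the
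total is again $O(n)$. Each block takes one look-up in a fixed table. Only a
call containing a whole block makes further calls, and it makes $l$ of them.
\end{proof}

\section{Lower Bounds}
Both lower bounds measure the information in the type of a block, which
$\Psi_1$ cannot output and the auxiliary strings must carry. We use the
following result of Baillon, Cominetti and Vaisman~\cite[Theorem~1]{bcv}. If
$Y$ is a sum of independent Bernoulli variables and has variance $\sigma^2>0$,
then
\begin{equation}\label{eq:bcv}
\max_k\Pr(Y=k)\le0.469/\sigma .
\end{equation}

\subsection{Arbitrary Peres-Style Recursions}
Put $\eta_b=\max\{\frac32,\frac18\lg b\}$, so that $1<\eta_b<b$.

\begin{lemma}\label{lem:type-entropy}
For $b\ge2$ and every $\pp$, we have $h_b(\pp)\ge\eta_bH(\pp)$.
\end{lemma}
\begin{proof}
Let $T_j$ be the type of $X^j$, and let $X_1$ be the first letter. As for any
random walk, $h_j-h_{j-1}$ is the mutual information between $X_1$ and $T_j$.
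This is nonnegative, and it is nonincreasing in $j$ by data processing. Hence
$(j/b)h_b\le h_j\le h_b$ for $0\le j\le b$.

Consider a coin, and assume by symmetry that $0<q\le1/2$. The inequality
$H(q)\ge4pq$ gives $h_b\ge h_2=2H(q)-2pq\ge\frac32H(q)$. If $q\ge b^{-1/2}$,
then $\max_k\beta_k\le b^{-1/4}$ by~\eqref{eq:bcv}, so $h_b\ge\frac14\lg b$.
Otherwise let $j=\lfloor b^{1/4}\rfloor$, so that
$\frac14\lg b\le j\le q^{-1/2}$. Since $\binom jk\le j^k$,
\[
h_b\ge h_j\ge jH(q)-jq\lg j\ge\tfrac j2H(q)\ge\tfrac18(\lg b)H(q).
\]

For dice we use induction on $m$. We may assume $q=p_{m-1}<1$. Let $K$ count
the last face in a block, and let $\pp'$ be the conditional distribution of the
other faces. Then
\[
h_b(\pp)=H(K)+\EX h_{b-K}(\pp')\ge\eta_bH(q)+(1-q)h_b(\pp')\ge\eta_bH(\pp).
\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Every Peres-style recursion of block length $b$, whether or not it comes from a
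graph, satisfies
\[
R(n,\pp)\ge(n/2)^{\gamma}H(\pp)\quad\text{for all $n$ and $\pp$},
\qquad\text{where }\gamma=\frac{\lg\eta_b}{\lg b}>0 .
\]
\end{theorem}
\begin{proof}
Since $\delta=0$, applying~\eqref{eq:type-loss} to $\Psi_1$ gives
\[
\sum_iP_iH(\pi_i)=bH(\pp)-\EX|\Psi_1(X^b)|\ge h_b(\pp)\ge b^\gamma H(\pp).
\]
Put $g(0)=0$ and $g(n)=((n+1)/2)^\gamma$ for $n\ge1$. The ratio $g(n)/n$ is
nonincreasing and at most 1. We prove $R(n,\pp)\ge g(n)H(\pp)$ for all $\pp$ by
induction on $n$. If $n<b$, then $R(n,\pp)=nH(\pp)$. Otherwise $M\ge1$, and
$g(N_i)\ge N_i\,g(M)/M$. By~\eqref{eq:rec},
\[
R(n,\pp)\ge g(M)\sum_iP_iH(\pi_i)\ge b^\gamma g(M)H(\pp)\ge g(n)H(\pp),
\]
where the last step uses $n+1\le b(M+1)$.
\end{proof}

In particular, no Peres-style recursion has polylogarithmic redundancy. Let
$\gamma_m(b)$ be the infimum of all $\gamma$ for which some Peres-style
recursion for $m$ faces, of block length $b$, has
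$\sup_\pp R(n,\pp)=O(n^\gamma)$. For large $b$, Theorems~\ref{thm:main}
and~\ref{thm:lower} give
\[
\frac{\lg\lg b-3}{\lg b}\le\gamma_m(b)\le\frac{8\lg\lg b}{\lg b}.
\]
We do not know the best leading constant.

\subsection{Binarization Trees}
For trees we replace Shannon entropy by
\[
Q(\pp)=\sum_ip_i^{1/3}-1,
\]
which is, up to a constant factor, the Havrda--Charv\'at entropy of order
$1/3$~\cite{hc}. Note that $0\le Q(\pp)\le m$, and that $Q(\pp)>0$ whenever
$H(\pp)>0$. Let $Q_b(\pp)$ be the value of $Q$ on the distribution of the type
of $X^b$.

\begin{lemma}\label{lem:cube}
For every $b\ge0$ and every $\pp$, we have $Q_b(\pp)\ge b^{1/3}Q(\pp)$.
\end{lemma}

The proof is in Appendix~B.

\begin{theorem}\label{thm:tree-lower}
Let $\Psi$ be defined by a tree in the sense of Definition~\ref{def:graph},
with any $m$ and $b$. If $H(\pp)>0$, then $R(n,\pp)=\Omega(n^\gamma)$ for every
$\gamma<1/3$.
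\end{theorem}
\begin{proof}
We have $P_v^{1/3}Q(\pi_v)=\sum_{e\text{ leaving }v}P(e)^{1/3}-P_v^{1/3}$. In a
tree these terms telescope, and an edge into the sink determines the whole
path, hence the type of the block. By subadditivity of the cube root and
Lemma~\ref{lem:cube},
\begin{equation}\label{eq:telescope}
\sum_vP_v^{1/3}Q(\pi_v)=\sum_{e\text{ into the sink}}P(e)^{1/3}-1
\ge Q_b(\pp)\ge b^{1/3}Q(\pp).
\end{equation}

Fix $0<\gamma<1/3$, and put $U(n,\pp)=n^\gamma Q(\pp)$. A binomial variable $N$
of mean $a$ satisfies $\EX N^\gamma\ge a^\gamma-1$. This is trivial for
$a\le1$. For $a>1$ it follows from $N^\gamma\ge a^\gamma(1-|N-a|/a)$ and
$\EX|N-a|\le\sqrt a$. We also have $P_v^\gamma\ge P_v^{1/3}$ and
$M^\gamma\ge(n/b)^\gamma-1$. So~\eqref{eq:telescope} gives
\begin{equation}\label{eq:growth}
\sum_v\EX U(N_v,\pi_v)\ge M^\gamma b^{1/3}Q(\pp)-lm
\ge b^{1/3-\gamma}U(n,\pp)-(b+l)m .
\end{equation}
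Define the positive constants
\[
U_0=\frac{(b+l)m+l}{b^{1/3-\gamma}-1},\qquad
c=\frac1{U_0}H\!\left(\frac{1-e^{-2/m^3}}2\right).
\]
We prove $R(n,\pp)\ge c\,(U(n,\pp)-1)$ for all $\pp$ by induction on $n$, which
implies the theorem. Write $U=U(n,\pp)$. If $U\le1$, the claim follows from
$R\ge0$. This includes the case $n=0$.

Suppose $1<U<U_0$, and let $s\le1/2$ be the second largest entry of $\pp$. Then
$n^{-1/3}<Q(\pp)\le ms^{1/3}$, so $ns>m^{-3}$. The corresponding face occurs an
odd number of times with probability $(1-(1-2s)^n)/2$, which lies between
$(1-e^{-2/m^3})/2$ and $1/2$. This parity is a function of the type.
By~\eqref{eq:type-loss}, $R(n,\pp)\ge h_n(\pp)\ge cU_0\ge cU$.

Finally, suppose $U\ge U_0$. By~\eqref{eq:rec}, the induction hypothesis
and~\eqref{eq:growth},
\[
R(n,\pp)\ge c\bigl(b^{1/3-\gamma}U-(b+l)m-l\bigr)\ge cU.\qedhere
\]
\end{proof}

Together with Theorem~\ref{thm:tree-upper}, this shows that the infimum of the
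redundancy exponents of trees is exactly $1/3$, for every $m\ge2$.

\section*{Appendix A: Proof of the Structure Lemma}
We recover the paths from the lists of their exits from each node. The same
device is used for Markov chains in~\cite{zb-markov}.

The product $\prod_e\mu(e)^{n_e}$ and the length $bM$ determine the type of a
member of $C$, which proves the first claim. Since $C$ is nonempty, the counts
$n_e$ form a flow: $M$ units leave the root, and inflow equals outflow at every
node other than the root and the sink.

Take any strings $s_v\in S_v$. Start $M$ walks at the root, one after another.
On reaching $v$, a walk reads the first unread letter of $s_v$ and follows the
edge with that number. No edge $e$ can be followed more than $n_e$ times. So a
node $v$ is reached at most $|s_v|$ times, and an unread letter is always
available. The graph is acyclic, so every walk reaches the sink.

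The root's string is read completely. If the strings of all predecessors of $v$
are read completely, then $v$ is reached exactly $|s_v|$ times, and $s_v$ is
read completely too. By induction in topological order, each edge $e$ is used
exactly $n_e$ times. We have thus found the unique sequence of paths
$\omega_1,\dots,\omega_M$ with auxiliary strings $s_v$, and it satisfies
$\sum_j\varphi(\omega_j)=F$.

A string in $\{0,1\}^F$ splits uniquely into pieces $y_j$ of lengths
$\varphi(\omega_j)\ge0$. The pairs $(\omega_j,y_j)$ determine the blocks. This
gives the inverse of the map in Lemma~\ref{lem:structure}.\qed

\section*{Appendix B: Proof of Lemma~\ref{lem:cube}}
The cases $b=0$ and $b=1$ are equalities. Consider first a coin, with $b\ge2$
and, by symmetry, $0<q\le1/2$. Put $\sigma^2=bpq$ and
$Z=\sum_k\beta_k^{1/3}$. Expanding $(1-p^{1/3})(1-q^{1/3})\ge0$ gives
$Q(\pp)\le(pq)^{1/3}$. It therefore suffices to show
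\begin{equation}\label{eq:Z}
Z\ge1+\sigma^{2/3}.
\end{equation}
For $b=2$ we have $Z=p^{2/3}+q^{2/3}+(2pq)^{1/3}$. For $b=3$ we have
$Z=1+(3pq)^{1/3}(p^{1/3}+q^{1/3})$. Both satisfy~\eqref{eq:Z}, so let $b\ge4$.

Suppose $\sigma^2\ge0.8$, and let $K'$ be an independent copy of $K$.
Applying~\eqref{eq:bcv} to $K+(b-K')$ gives
$\sum_k\beta_k^2=\Pr(K=K')\le1/(3\sigma)$. By Jensen's inequality,
\[
Z=\EX\,\beta_K^{-2/3}\ge\Bigl(\sum_k\beta_k^2\Bigr)^{-2/3}
\ge2.08\,\sigma^{2/3}\ge1+\sigma^{2/3},
\]
since $\sigma^{2/3}\ge0.928$.

Suppose $\sigma^2<0.8$. Then $pq<0.2$, so $p^2>0.523$. Put $w=(bq/p)^{1/3}$.
We have $w\ge\sigma^{2/3}$ and $w^3=\sigma^2/p^2<1.53$, so $w<1.16$. Moreover
\[
\beta_k=p^b\binom bkb^{-k}w^{3k},\qquad p^b=(1+q/p)^{-b}\ge e^{-w^3}.
\]
For $b\ge4$ we have $\binom b2b^{-2}\ge3/8$ and $\binom b3b^{-3}\ge1/16$. By
convexity, $e^x\le1+1.32x$ on $[0,0.51]$. Keeping the terms $k\le3$, we get
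\[
Z\ge\frac{1+w+0.72w^2+0.39w^3}{1+0.44w^3}\ge1+w .
\]
The last inequality is equivalent to $0.05w+0.44w^2\le0.72$, which holds for
$w<1.16$. This proves~\eqref{eq:Z}.

For dice we use induction on $m$, for all $b$ simultaneously. We may assume
$q=p_{m-1}<1$. Let $\mathbf c=\langle1-q,q\rangle$, let $\beta_k$ be the
probability that the last face occurs $k$ times in $X^b$, and let $\pp'$ be the
conditional distribution of the other faces. Conditioning on $k$ and using
subadditivity of the cube root,
\begin{align*}
Q_b(\pp)&=Q_b(\mathbf c)+\sum_k\beta_k^{1/3}Q_{b-k}(\pp')
\ge b^{1/3}Q(\mathbf c)+\sum_k\bigl(\beta_k(b-k)\bigr)^{1/3}Q(\pp')\\
&\ge b^{1/3}\bigl(Q(\mathbf c)+(1-q)^{1/3}Q(\pp')\bigr)=b^{1/3}Q(\pp).
\end{align*}
This completes the proof.\qed

\end{document}
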